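# A Short Convergence Proof for a Simulation-Based Algorithm in Finite Horizon Stochastic Dynamic Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of the convergence theorem of Chang, Fu, Hu, and Marcus for "Simulated Annealing Multiplicative Weights" (SAMW). A first-order expansion of the update rule yields one formula for the logarithm of a policy's probability. Its maximum over policies shows that the value estimate converges to the optimal value. The same formula then shows that the distributions concentrate on the optimal policies, and gives the exact exponent. The only probabilistic input is the strong law of large numbers. The original statement also asserts that the distributions have a limit. We show that this clause can fail when optimal policies are tied, and determine exactly when it holds.**

***Index Terms*— stochastic dynamic programming, Markov decision processes, simulation, multiplicative weights, replicator dynamics**

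## I. Introduction

Let a controlled system start from a given state $x_0$ and evolve for $H$ periods by $x_{t+1}=f(x_t,a_t,w_t)$, where $a_t$ is an action and the disturbances $w_t$ are independent and uniform on $[0,1]$. A policy $\pi=(\pi_0,\ldots,\pi_{H-1})$ chooses $a_t=\pi_t(x_t)$. For a discount factor $\gamma\in(0,1]$ and a reward function $R$ with values in $[0,1/H]$, its *value* is

$$V^\pi=E\left[\sum_{t=0}^{H-1}\gamma^tR(x_t,\pi_t(x_t),w_t)\right]. \tag{1}$$

Given a finite set $\Pi$ of policies, the task is to find by simulation

$$V^*:=\max_{\pi\in\Pi}V^\pi \quad\text{and}\quad \Pi^*:=\{\pi\in\Pi:V^\pi=V^*\}. \tag{2}$$

Chang, Fu, Hu, and Marcus [1] introduced SAMW for this task, building on Littlestone and Warmuth [8] and Freund and Schapire [4]. Their main result [1, Theorem 3.1] says that an upper bound computed by the algorithm tends almost surely (a.s.) to $V^*$, and that the algorithm's distributions over $\Pi$ tend to a distribution supported on $\Pi^*$. Their proof combines a relative-entropy regret bound, a stability lemma based on Pinsker's inequality, and an argument that freezes the distribution at a late iteration. The details for the second conclusion are omitted.

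We obtain both the limit $V^*$ and the concentration on $\Pi^*$ from a single formula, with no added hypothesis. One correction is unavoidable. If there are several optimal policies, the mass may move among them forever, so the distributions need not have a limit. (The stability lemma [1, Lemma 3.2] compares iterates a fixed number of steps apart, but is then applied uniformly in that number.) We prove the limit clause in every case in which it is true.

We know of no other published proof of this theorem. The shortest alternative we can assemble from the literature uses the mix-loss analysis of de Rooij *et al.* [3, Section 2.1]. It bounds the regret from above by Hoeffding's lemma and from below by Jensen's inequality; the lower bound is a case of a theorem of Gofer and Mansour [5]. The strong law then gives the limit $V^*$, and a separate comparison of weights gives concentration. Our proof shares the standard telescoping step with that analysis, but applies it to each policy's probability. One Taylor expansion replaces the two inequalities, and concentration needs no separate argument. The finite-time bounds of Mourtada and Gaïffas [9] for independent rewards are also related, though their main upper bound assumes a unique best expert and a time-varying learning rate.

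The device we use is borrowed. Integrating the logarithm of a frequency and dividing by time is the classical way to study time averages of the replicator equation; see Hofbauer and Sigmund [7]. Sorin [10] surveys the connection between that equation and multiplicative weights. Our contribution is the observation that this one calculation suffices for the SAMW theorem.

Section II recalls the algorithm, and Section III contains the proof. Section IV applies the same formula to the sampling version. Section V treats ties, and Section VI closes with some remarks.

## II. Basic Algorithm Description

At iteration $i$, SAMW simulates every $\pi\in\Pi$ and records the realized value $V_i^\pi\in[0,1]$ of the sum in (1). The vectors $(V_i^\pi)_{\pi\in\Pi}$, $i\ge1$, are i.i.d., and $E[V_i^\pi]=V^\pi$. Within an iteration, the policies may or may not share random numbers.

The first distribution $\phi^1$ is uniform on $\Pi$. Given a parameter $\beta_i>1$, the update is

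$$\phi^{i+1}(\pi)=\phi^i(\pi)\frac{\beta_i^{V_i^\pi}}{Z^i},\qquad Z^i=\sum_{\pi\in\Pi}\phi^i(\pi)\beta_i^{V_i^\pi}. \tag{3}$$

As in [1, Theorem 3.1], a run of length $T$ uses a constant parameter $\beta_i=\psi(T)$. Thus all of $\phi^1,\ldots,\phi^T$ depend on $T$, and $\phi^T$ denotes the last distribution of that run. Runs of different lengths use the same simulated values.

## III. Convergence Analysis

Write

$$\bar V_i=\sum_{\pi\in\Pi}\phi^i(\pi)V_i^\pi,\qquad M_T=\frac1T\sum_{i=1}^T\bar V_i,\qquad \Psi_T^\pi=\frac1T\sum_{i=1}^TV_i^\pi .$$

Here $M_T$ is the mean reward of the algorithm and $\Psi_T^\pi$ is that of policy $\pi$. The following lemma expresses the probability of $\pi$ through their difference.

*Lemma 3.1:* Let $\beta_i=\beta\in(1,2]$ for $i=1,\ldots,T$, and put $\eta=\ln\beta$. On every sample path and for every $\pi\in\Pi$,

$$\frac{\ln\phi^T(\pi)}{T\eta}=\Psi_T^\pi-M_T+O\!\left(\eta+\frac1{T\eta}\right), \tag{4}$$

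where the implied constant depends only on $|\Pi|$.

*Proof:* We have $\beta^v=1+\eta v+O(\eta^2)$ uniformly in $v\in[0,1]$. Averaging gives $Z^i=1+\eta\bar V_i+O(\eta^2)$, and since $Z^i\geq 1$, also $\ln Z^i=\eta\bar V_i+O(\eta^2)$. The logarithm of (3) therefore reads

$$\ln\phi^{i+1}(\pi)-\ln\phi^i(\pi)=\eta\,(V_i^\pi-\bar V_i)+O(\eta^2).$$

Sum over $i<T$ and divide by $T\eta$. The initial value $\ln\phi^1(\pi)=-\ln|\Pi|$ and the missing term $\eta(V_T^\pi-\bar V_T)$ are bounded, so they contribute $O(1/(T\eta))$. ∎

*Theorem 3.1:* Suppose that $\psi(T)>1$, $\psi(T)\to1$, and $T\ln\psi(T)\to\infty$. Let $\beta_i=\psi(T)$ for $i=1,\ldots,T$. Then a.s., as $T\to\infty$,

$$U_T:=\frac{\psi(T)-1}{\ln\psi(T)}\,M_T+\frac{\ln|\Pi|}{T\ln\psi(T)}\to V^*, \tag{5}$$

and for every $\pi\in\Pi$,

$$\frac{\ln\phi^T(\pi)}{T\ln\psi(T)}\to V^\pi-V^*. \tag{6}$$

In particular, $\phi^T(\pi)\to0$ whenever $V^\pi<V^*$.

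*Proof:* By (4) and the strong law of large numbers, a.s., for all $\pi$ in the finite set $\Pi$,

$$\frac{\ln\phi^T(\pi)}{T\ln\psi(T)}=V^\pi-M_T+o(1). \tag{7}$$

Take the maximum over $\pi$. The largest probability lies in $[1/|\Pi|,1]$, so the maximum of the left side tends to $0$. Hence $M_T\to V^*$. This gives (5), because $(\psi-1)/\ln\psi\to1$ as $\psi\to1$. Substituting $M_T\to V^*$ into (7) gives (6). If $V^\pi<V^*$, then (6) forces $\ln\phi^T(\pi)\to-\infty$. ∎

Thus every limit point of $\{\phi^T\}$ is supported on $\Pi^*$. If the optimal policy is unique, $\phi^T$ converges to the point mass at that policy.

The proof did not use the finite-time bound $\Psi_T^\pi\le U_T$ of [1] and [4]. For completeness, here is its standard derivation, with $\beta=\psi(T)$. Convexity gives $\beta^v\le1+(\beta-1)v$ on $[0,1]$, so $\ln Z^i\le(\beta-1)\bar V_i$. Hence

$$0\ge\ln\phi^{T+1}(\pi)\ge-\ln|\Pi|+T\Psi_T^\pi\ln\beta-(\beta-1)TM_T,$$

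which rearranges to the bound.

For the schedule $\psi(T)=1+T^{-1/2}$ suggested in [1], taking the maximum in (4) gives $U_T=\max_\pi\Psi_T^\pi+O(T^{-1/2})$ on every path. Each $\Psi_T^\pi$ has variance at most $1/T$, so $E|U_T-V^*|=O(T^{-1/2})$.

## IV. Convergence of the Sampling Version of the Algorithm

The sampling version draws a policy $\hat\pi_i$ from $\phi^i$, using fresh randomness, and collects $V_i^{\hat\pi_i}$. The update (3) is unchanged. Lemma 3.1 also yields the convergence theorem for this version [1, Theorem 4.1], with a second-moment calculation in place of Azuma's inequality.

*Theorem 4.1:* Put $T_k=\sum_{j=1}^kj^2$ and $I_k=\{T_{k-1}+1,\ldots,T_k\}$. Start each block $I_k$ from the uniform distribution, and use $\beta_i=1+1/k$ within it. Then a.s., as $k\to\infty$,

$$\frac1{T_k}\sum_{i=1}^{T_k}V_i^{\hat\pi_i}\to V^*.$$

*Proof:* Denote the block means of a sequence $\{\xi_i\}$ by $\langle\xi_i\rangle_k=k^{-2}\sum_{i\in I_k}\xi_i$. If the $\xi_i$ are martingale differences with $|\xi_i|\le1$, orthogonality gives

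$$E\sum_k\langle\xi_i\rangle_k^2\le\sum_kk^{-2}<\infty,$$

so $\langle\xi_i\rangle_k\to0$ a.s. This applies to $\xi_i=V_i^\pi-V^\pi$ and to $\xi_i=V_i^{\hat\pi_i}-\bar V_i$.

Apply (4) to the block $I_k$, with $T=k^2$ and $\eta=\ln(1+1/k)$, and take the maximum over $\pi$ as before. Then a.s.

$$\langle V_i^{\hat\pi_i}\rangle_k=\langle\bar V_i\rangle_k+o(1)=\max_\pi\langle V_i^\pi\rangle_k+o(1)\to V^*.$$

The quantity in the theorem is the average of the first $k$ block means with weights $j^2/T_k$, so it has the same limit. ∎

In [1] the reset is written at $i=T_k$ instead of $i=T_k+1$. The proof covers that convention too. Each block then starts with all probabilities at least $1/(2|\Pi|)$, which is enough for the proof of Lemma 3.1. The reset at its last iteration changes $\langle\bar V_i\rangle_k$ by at most $k^{-2}$.

## V. An Example with Tied Policies

It remains to decide whether $\phi^T$ has a limit when $|\Pi^*|>1$. For two policies $\pi,\pi'$, let $D_n=\sum_{i=1}^n(V_i^\pi-V_i^{\pi'})$. By (3),

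$$\ln\frac{\phi^T(\pi)}{\phi^T(\pi')}=D_{T-1}\ln\psi(T). \tag{8}$$

If both policies are optimal, $D_n$ is a centered random walk. We use the law of the iterated logarithm [6]: for sums $D_n$ of i.i.d. variables with mean $0$ and variance $\sigma^2<\infty$, the ratio $D_n/\sqrt{2n\ln\ln n}$ a.s. has upper limit $\sigma$ and lower limit $-\sigma$.

Take $H=1$, one state, and two actions. The first action pays $1$ if $w_0\le1/2$, the second pays $1$ if $w_0>1/2$, and each pays $0$ otherwise. Both policies are optimal, and $D_n$ is a simple symmetric random walk. The schedule $\psi(T)=1+T^{-1/2}$ satisfies all hypotheses of [1, Theorem 3.1]. Yet a.s. the right side of (8) has upper limit $+\infty$ and lower limit $-\infty$, so

$$\liminf_{T\to\infty}\phi^T(\pi)=0,\qquad\limsup_{T\to\infty}\phi^T(\pi)=1.$$

The same happens if $\beta$ is held fixed and a single run is continued forever. The limit clause of [1, Theorem 3.1] is therefore false in general. The next result identifies the cases in which it holds.

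*Proposition 5.1:* Under the hypotheses of Theorem 3.1, the following holds a.s. The sequence $\{\phi^T\}$ converges if and only if $D_{T-1}\ln\psi(T)\to0$ for every pair of optimal policies. In that case its limit is the uniform distribution on $\Pi^*$.

*Proof:* By Theorem 3.1, $\phi^T(\Pi^*)\to1$. If the condition holds, then by (8) the ratios of the probabilities of optimal policies tend to $1$. Hence $\phi^T$ tends to the uniform distribution on $\Pi^*$.

Conversely, suppose that $\phi^T\to\phi^*$, and let $\pi,\pi'\in\Pi^*$. Almost surely, $D_n$ either vanishes identically (if $\sigma=0$) or takes each sign infinitely often (if $\sigma>0$). In both cases (8) forces $\phi^*(\pi)=\phi^*(\pi')$. Thus $\phi^*$ gives each optimal policy mass $1/|\Pi^*|>0$, and the left side of (8) tends to $0$. ∎

By the law of the iterated logarithm, the condition holds for every problem if $\sqrt{T\ln\ln T}\,\ln\psi(T)\to0$. One such schedule is $\psi(T)=1+T^{-2/3}$.

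## VI. Concluding Remarks

Theorem 3.1 does not require $\psi$ to be decreasing, as [1] does. Its proof uses independence only to obtain $\Psi_T^\pi\to V^\pi$. It therefore applies to any simulation output in $[0,1]$ with that property, including stationary ergodic output with the correct means. The uniform start can also be replaced by any fixed distribution of full support, which changes only the constant in (4).

The exponent in (6) shows what the schedule controls. A larger value of $\ln\psi(T)$ removes suboptimal policies faster, but by (8) it also amplifies the fluctuations among optimal ones. These fluctuations can prevent the distributions from converging, while the value estimate converges regardless.

## References

[1] H. S. Chang, M. C. Fu, J. Hu, and S. I. Marcus, "An asymptotically efficient simulation-based algorithm for finite horizon stochastic dynamic programming," *IEEE Trans. on Automatic Control*, vol. 52, no. 1, pp. 89–94, 2007.

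[2] M. d'Andrea, F. Gensbittel, and J. Renault, "Games played by exponential weights algorithms," arXiv:2407.06676, 2024. Their Example 1 is an earlier instance, in a two-player game, of the random-walk mechanism for nonconvergence used in Section V.

[3] S. de Rooij, T. van Erven, P. D. Grünwald, and W. M. Koolen, "Follow the leader if you can, hedge if you must," *J. of Machine Learning Research*, vol. 15, pp. 1281–1316, 2014; arXiv:1301.0534.

[4] Y. Freund and R. E. Schapire, "Adaptive game playing using multiplicative weights," *Games and Economic Behavior*, vol. 29, pp. 79–103, 1999.

[5] E. Gofer and Y. Mansour, "Lower bounds on individual sequence regret," *Machine Learning*, vol. 103, pp. 1–26, 2016.

[6] P. Hartman and A. Wintner, "On the law of the iterated logarithm," *American J. of Mathematics*, vol. 63, pp. 169–176, 1941.

[7] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

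[8] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Information and Computation*, vol. 108, pp. 212–261, 1994.

[9] J. Mourtada and S. Gaïffas, "On the optimality of the Hedge algorithm in the stochastic regime," *J. of Machine Learning Research*, vol. 20, 2019; arXiv:1809.01382.

[10] S. Sorin, "Replicator dynamics: old and new," *J. of Dynamics and Games*, vol. 7, no. 4, pp. 365–386, 2020.
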